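# Hoffman's Least Error Bounds for Dense Sets of Normals: An Algebraicity Theorem in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a finite set of unit vectors in Euclidean space $\mathbb R^n$, and let $\tau(A)$ be the largest value of the least error bound among consistent irredundant systems $\langle a,x\rangle\le c_a$, $a\in A$. Suppose that $n\ge4$ and that $A$ is $\varepsilon$-dense in the sphere. We prove that $\tau(A)\ge\delta_n\varepsilon^{-(n-3)}$, with $\delta_n>0$ depending only on $n$, unless an invertible linear map takes all members of $A$ to multiples of vectors with algebraic coordinates. The exponent cannot be raised above $n-2$. For $n\ge4$, a finite set of normals has arbitrarily dense refinements with bounded $\tau$ if and only if it is algebraic in this sense. For $n=3$ we prove a weaker result on the transcendence degree.

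**Mathematics Subject Classifications (2020).** 90C05, 90C31, 52C25, 52C35.

**Key words.** least error bound, irredundant system, prescribed normals, projective rigidity, algebraic numbers.

## 1. Introduction

Let $A$ be a nonempty finite set of unit vectors in $\mathbb R^n$, and suppose that the system

$$\langle a,x\rangle\le c_a,\quad a\in A, \tag{1}$$

has a nonempty solution set $S$. Put $\phi(x)=\max\{\langle a,x\rangle-c_a:a\in A\}$. By Hoffman's theorem [6], the least error bound

$$\tau_*(A,c)=\sup\left\{\frac{\operatorname{dist}(x,S)}{\phi(x)}:x\notin S\right\}$$

is finite. Upper estimates were obtained by Bergthaller and Singer [1], Güler, Hoffman and Rothblum [5], and Burke and Tseng [2]. Peña, Vera and Zuluaga [10] characterized the best constant valid for all $c$. Zheng and Ng [14] computed $\tau_*(A,c)$ exactly, as the maximum of $1/\gamma_D$ over a family of linearly independent sets $D\subset A$ that depends on $c$. Here

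$$\gamma_D=\min\Big\{\Big\|\sum_{a\in D}\alpha_aa\Big\|:\alpha_a\ge0,\ \sum_{a\in D}\alpha_a=1\Big\}.$$

The example in [14] that separates $\tau_*$ from the earlier constants is built from redundant inequalities. This suggests asking how large $\tau_*$ can be without them. Call (1) *tight* if each inequality holds with equality somewhere on $S$, and let

$$\tau(A)=\sup\{\tau_*(A,c):\text{(1) is tight}\}.$$

Consistent irredundant systems are tight, and we shall see that one of them attains the supremum.

Polyhedra with prescribed normals are used in program analysis [12], in reconstruction from support function data [3], and in Rieger's Galerkin approximation of convex bodies [11], where they are parametrized by tight right-hand sides. For tight $c$ and $c'$, the Hausdorff distance between the solution sets is at most $\tau(A)\max_a|c_a-c'_a|$. Good approximation requires $A$ to be *$\varepsilon$-dense* for a small $\varepsilon$, meaning that every unit vector is within distance $\varepsilon$ of $A$. For a finite set $B$ of unit vectors, let

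$$\kappa(B,\varepsilon)=\inf\{\tau(A):A\supset B,\ A\text{ is finite and }\varepsilon\text{-dense}\}.$$

We ask which sets of normals can be refined indefinitely without losing the error bound. In other words, when does $\kappa(B,\varepsilon)$ stay bounded as $\varepsilon\to0$?

In the plane there is no obstruction: $\kappa(B,\varepsilon)=1$ for every $B$, by Proposition 2.1 below. For $n\ge4$ we show that the answer is arithmetic. Boundedness holds exactly when, after a linear change of variables, the directions in $B$ have algebraic coordinates. Otherwise $\kappa(B,\varepsilon)\ge\delta_n\varepsilon^{-(n-3)}$. This lower bound is the main result; the converse follows from Dirichlet's box principle. We do not settle whether the same characterization holds for $n=3$.

Two earlier results are close in spirit. Hoşten, Maclagan and Sturmfels [7] characterized the sets of integer normals for which all tight systems, in a lattice sense, are totally dual integral. They also showed that a finite set of integer normals need not have a finite refinement of that kind. In their setting the normals are integral by assumption, while here algebraicity is a conclusion. Dvir, Garg, Oliveira and Solymosi [4] bounded the number of degrees of freedom of point sets with many well-distributed collinear triples. Our proof also studies motions that preserve linear dependences. It starts from a metric hypothesis, and it excludes every nontrivial infinitesimal motion. The passage from rigidity to algebraic coordinates is a classical idea from the theory of discrete groups; see Selberg [13].

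For an example, let $n\ge4$ and let $B_t$ consist of the unit vectors in the directions

$$e_1,\quad e_2,\quad e_1+e_2,\quad e_1+te_2. \tag{2}$$

If $t=\sqrt2$, then $\kappa(B_t,\varepsilon)$ is bounded. If $t=\pi$, then every finite $\varepsilon$-dense set containing these four vectors is the set of normals of an irredundant system with least error bound at least $\delta_n\varepsilon^{-(n-3)}$.

## 2. Main Results

Throughout, $A$ and $B$ are nonempty finite sets of unit vectors in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\delta_n$ and $C_n$ denote positive constants depending only on $n$, which may change from one statement to another. We write $\operatorname{cone}(G)$ for the set of nonnegative combinations of members of $G$.

**DEFINITION 2.1.** The set $A$ is *algebraic* if there is an invertible real $n\times n$ matrix $M$ such that every $a\in A$ is a real multiple of $Mz_a$ for some vector $z_a$ with real algebraic coordinates.

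**THEOREM 2.1.** *Let $n\ge4$. There is $\delta_n>0$ such that every $\varepsilon$-dense set $A$ which is not algebraic satisfies*

$$\tau(A)\ge\delta_n\varepsilon^{-(n-3)}.$$

The next theorem allows larger values of $\tau(A)$ and also applies when $n=3$. Let $\mathbb Q(A)$ be the field generated by the coordinates of the members of $A$.

**THEOREM 2.2.** *Let $n\ge3$. There are $\delta_n,C_n>0$ such that, if $A$ is $\varepsilon$-dense and $\tau(A)\le\delta_n\varepsilon^{-(n-2)}$, then the transcendence degree of $\mathbb Q(A)$ over $\mathbb Q$ is at most*

$$C_n\big(1+\varepsilon^{n-3}\tau(A)\big)^{n-1}.$$

Both theorems are proved in Section 3. They rest on a formula for $\tau(A)$, which is a routine counterpart of the formula in [14]. Let $\mathcal E(A)$ be the family of nonempty linearly independent sets $D\subset A$ with $A\cap\operatorname{cone}(D)=D$.

**PROPOSITION 2.1.**

(i) *If $G\subset A$ and $0\ne y\in\operatorname{cone}(G)$, then $y\in\operatorname{cone}(D)$ for some $D\in\mathcal E(A)$ with $D\subset\operatorname{cone}(G)$.*

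(ii) *$\tau(A)=1/\min\{\gamma_D:D\in\mathcal E(A)\}\ge1$, and this value is attained by an irredundant system.*

*Proof.* (i) By Carathéodory's theorem there is a linearly independent set $D\subset A\cap\operatorname{cone}(G)$ with $y\in\operatorname{cone}(D)$. Choose one for which $A\cap\operatorname{cone}(D)$ has the fewest elements. Suppose that this intersection contains some $b\notin D$. Write $y=\sum_D\lambda_aa$ and $b=\sum_D\beta_aa$, and let $a_0$ minimize $\lambda_a/\beta_a$ subject to $\beta_a>0$. Replacing $a_0$ by $b$ gives an independent set $D'$ with $y\in\operatorname{cone}(D')\subset\operatorname{cone}(D)$. The vector $a_0$ spans an extreme ray of $\operatorname{cone}(D)$ that contains no member of $D'$. Hence $a_0\notin\operatorname{cone}(D')$, contrary to the choice of $D$.

(ii) Let (1) be tight, let $x\notin S$, and let $p$ be the point of $S$ nearest to $x$. Then $y=x-p$ lies in the cone generated by the set $G$ of normals active at $p$. Write $y=\sum_D\lambda_aa$ as in (i). Each $a\in D$ belongs to $\operatorname{cone}(G)$, so $\langle a,\cdot\rangle$ attains its maximum over $S$ at $p$. By tightness, $\langle a,p\rangle=c_a$. Thus

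$$\|y\|^2=\sum_D\lambda_a(\langle a,x\rangle-c_a)\le\phi(x)\sum_D\lambda_a\le\phi(x)\|y\|/\gamma_D,$$

which gives the upper bound for $\tau(A)$.

Conversely, fix $D\in\mathcal E(A)$. For $a\in A$, let $h_a$ be the maximum of $\langle a,\cdot\rangle$ on

$$\{x:\|x\|\le1,\ \langle b,x\rangle\le0\ \ \forall b\in D\},$$

attained at $x_a$. Then $h_a=0$ for $a\in D$, and $h_a>0$ for $a\in A\setminus D$ by Farkas' lemma. Put $c_a=h_a+t$ with $t>0$. The point $x_a+ta$ satisfies the inequality indexed by $a$ with equality and all the others strictly. So the system is tight and irredundant.

Choose $e$ with $\langle a,e\rangle=1$ for all $a\in D$. For small $t$ we have $\phi(2te)=t$. If $w\in\operatorname{conv}(D)$ has norm $\gamma_D$ and $s\in S$, then

$$t\le\langle w,2te-s\rangle\le\gamma_D\|2te-s\|.$$

Hence $\tau_*(A,c)\ge1/\gamma_D$. Finally, singletons belong to $\mathcal E(A)$, so $\tau(A)\ge1$. □

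**THEOREM 2.3.** *If $B$ is algebraic, then $\sup_{\varepsilon>0}\kappa(B,\varepsilon)<\infty$.*

*Proof.* Take $M$ and $z_b$ $(b\in B)$ as in Definition 2.1. After clearing denominators, all $z_b$ lie in $\mathcal O^n$, where $\mathcal O$ is the ring of integers of a number field contained in $\mathbb R$. Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_g$ represent the embeddings of this field into $\mathbb C$, up to complex conjugation. The map $p\mapsto(\sigma_1p,\dots,\sigma_gp)$ identifies $\mathcal O$ with a full lattice in a product $V$ of copies of $\mathbb R$ and $\mathbb C$ [9, Ch. I, §5]. Give $V$ the maximum norm, and cover the compact torus $V/\mathcal O$ by $N$ sets of diameter at most $1/(2n)$.

For $z\in\mathcal O^n$, put $H(z)=\max\{\|Mz\|,\|\sigma_2z\|,\dots,\|\sigma_gz\|\}$, and let

$$A_R=\{Mz/\|Mz\|:z\in\mathcal O^n,\ 0<H(z)\le R\}.$$

These sets are finite and increase with $R$. Their union contains $B$ and is dense in the sphere. By Proposition 2.1, it suffices to show that $\gamma_D>1/(4N^n)$ for every $D\in\mathcal E(A_R)$.

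Suppose that $\gamma_D\le1/(4N^n)$. Write $D=\{Mz_i/\ell_i:1\le i\le d\}$, where $d\le n$, $H(z_i)\le R$ and $\ell_i=\|Mz_i\|$. Let $(\alpha_i)$ attain the minimum defining $\gamma_D$. Apply the box principle to the points

$$\big((2Rj\alpha_i/\ell_i,0,\dots,0)\big)_{i=1}^d\in(V/\mathcal O)^d,\qquad j=0,\dots,N^n.$$

This gives an integer $q\in[1,N^n]$ and $p_1,\dots,p_d\in\mathcal O$ such that

$$|p_i-2Rq\alpha_i/\ell_i|\le\frac1{2n},\qquad|\sigma_jp_i|\le\frac1{2n}\quad(j\ge2).$$

A negative $p_i$ would be a nonzero algebraic integer with all conjugates of modulus less than $1$, which is impossible. So all $p_i\ge0$. For $z=\sum p_iz_i$ we obtain

$$\|\sigma_jz\|\le R/2\quad(j\ge2),\qquad\|Mz\|\le2Rq\gamma_D+R/2\le R,$$

while $\sum p_i\ell_i\ge2Rq-R/2>R$. Therefore $z\ne0$ and $Mz/\|Mz\|\in A_R\cap\operatorname{cone}(D)=D$. It follows that exactly one $p_i$ is nonzero. But then $\|Mz\|=\sum p_i\ell_i>R$, a contradiction. □

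**THEOREM 2.4.** *Let $n\ge3$ and $0<\varepsilon\le1$. If $B$ lies in a two-dimensional subspace, then there is an $\varepsilon$-dense set $A\supset B$ with $\tau(A)\le C_n\varepsilon^{-(n-2)}$.*

*Proof.* After a rotation, $B\subset P=\operatorname{span}\{e_1,e_2\}$. Let $R=2\sqrt n/\varepsilon$ and

$$A_1=\{z/\|z\|:z\in\mathbb Z^n,\ 0<\|z\|\le R\}.$$

Rounding the coordinates of $Ru/2$, for unit vectors $u$, shows that $A_1$ is $\varepsilon$-dense. Let $A$ consist of $A_1$, $B$, and the unit generators of the extreme rays of $\operatorname{cone}(G)\cap P$ for all linearly independent $G\subset A_1$.

Let $D\in\mathcal E(A)$, $D_0=D\cap P$ and $D_1=D\setminus P\subset A_1$. The unit generator of an extreme ray of $\operatorname{cone}(D_1)\cap P$ would belong to $D_0$, contradicting the independence of $D$. Hence $\operatorname{cone}(D_1)\cap P=\{0\}$.

Represent the members of $D_1$ by integer vectors $z_i$ of norm at most $R$. By Gordan's theorem the system $\langle z_i,\xi\rangle\ge1$ has a solution in $P^\perp$. It therefore has a basic solution, obtained from a nonsingular square subsystem of order at most $n-2$. Cramer's rule gives $\|\xi\|\le C_nR^{n-3}$ for this solution. (Take $\xi=0$ if $D_1=\emptyset$.)

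Now let $w=\sum_D\alpha_aa$ be a convex combination, and put $s=\sum_{D_1}\alpha_a$. Then

$$s\le R\langle w,\xi\rangle\le C_nR^{n-2}\|w\|.$$

The set $D_0$ has at most two members. If it has two, their angle is at most $\pi/2$, because $\pm e_1,\pm e_2\in A$. Hence

$$1-s\le\sqrt2\,\Big\|\sum_{D_0}\alpha_aa\Big\|\le\sqrt2\,(\|w\|+s).$$

The two estimates give $1/\gamma_D\le\sqrt2+(1+\sqrt2)C_nR^{n-2}$, and Proposition 2.1 applies. □

Subsets of algebraic sets are algebraic, so Theorems 2.1 and 2.3 answer the question of the introduction.

**COROLLARY 2.1.** *For $n\ge4$ the following statements are equivalent.*

(i) *$B$ is algebraic.*

(ii) *$\kappa(B,\varepsilon)$ is bounded as $\varepsilon\to0$.*

(iii) *$\liminf_{\varepsilon\to0}\varepsilon^{n-3}\kappa(B,\varepsilon)=0$.*

**COROLLARY 2.2.** *Let $n\ge4$ and let $B_t$ be given by (2). If $t$ is algebraic, then $\kappa(B_t,\varepsilon)$ is bounded. If $t$ is transcendental, then*

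$$\delta_n\varepsilon^{-(n-3)}\le\kappa(B_t,\varepsilon)\le C_n\varepsilon^{-(n-2)},\qquad0<\varepsilon\le1.$$

*Proof.* It remains only to check that $t$ is algebraic whenever $B_t$ is. With $M$ as in Definition 2.1, write $M^{-1}e_i=\mu_iz_i$ $(i=1,2)$, where $z_1,z_2$ are independent vectors with algebraic coordinates. The vector $\mu_1z_1+s\mu_2z_2$ can be a multiple of a vector with algebraic coordinates only if $s\mu_2/\mu_1$ is algebraic. Apply this with $s=1$ and $s=t$. □

*Remark.* The set $B$ in Theorem 2.4 can have arbitrarily large transcendence degree. So the hypothesis on $\tau(A)$ in Theorem 2.2 is sharp up to the value of $\delta_n$. Corollary 2.2 places the best exponent in Theorem 2.1 between $n-3$ and $n-2$; we do not determine it. For $n=3$, Theorem 2.2 shows that if $\kappa(B,\varepsilon)\le K$ for all $\varepsilon$, then $\mathbb Q(B)$ has transcendence degree $O(K^2)$.

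## 3. Proofs of Theorems 2.1 and 2.2

We show that a small value of $\tau(A)$ forces $A$ to be rigid, whereas a transcendental coordinate allows it to move.

A *flex* of $A$ is a map $v:A\to\mathbb R^n$ such that, for all real coefficients $\lambda_a$,

$$\sum_A\lambda_aa=0\quad\Longrightarrow\quad\sum_A\lambda_av(a)\in\operatorname{span}\{a:\lambda_a\ne0\}. \tag{3}$$

This is the first-order condition for a motion of $A$ to preserve its linear dependences. The flexes form a finite-dimensional vector space, which we give the norm $\|v\|_\infty=\max_a\|v(a)\|$. The maps $v(a)=Ta+\mu_aa$, with $T$ linear and $\mu_a\in\mathbb R$, form the subspace of *trivial* flexes.

Density will be used in the following form. If $A$ is $\varepsilon$-dense and $x\in\mathbb R^n$, then

$$\|\mu b-x\|\le\varepsilon\mu\quad\text{for some }b\in A,\text{ where }\mu=\|x\|. \tag{4}$$

In Lemmas 3.1 and 3.2 we assume that $n\ge3$ and that $A$ is $\varepsilon$-dense with $\varepsilon\le1/24$. We put

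$$K_r=8+(12\varepsilon)^{n-1-r}\tau(A),\qquad1\le r\le n-1.$$

**LEMMA 3.1.** *Let $v$ be a flex with $\|v\|_\infty\le1$, and let $1\le r\le n-1$. For all $a_1,\dots,a_r\in A$ and $\lambda_1,\dots,\lambda_r\ge0$,*

$$\operatorname{dist}\Big(\sum_{i=1}^r\lambda_iv(a_i),\ \operatorname{span}\{a_1,\dots,a_r\}\Big)\le K_r\Big\|\sum_{i=1}^r\lambda_ia_i\Big\|. \tag{5}$$

*Proof.* Write $y=\sum\lambda_ia_i$, $Y=\sum\lambda_iv(a_i)$ and $L=\operatorname{span}\{a_1,\dots,a_r\}$. If $y=0$, then $Y\in L$ by (3). So we may scale the coefficients and assume that $\|y\|=1$. By Proposition 2.1,

$$y=\sum_{b\in D}\beta_bb,\qquad D\subset A\cap L,\quad\beta_b\ge0,\quad\sum_D\beta_b\le\tau(A).$$

By (3), $Y-\sum_D\beta_bv(b)\in L$. Thus $\operatorname{dist}(Y,L)\le\tau(A)$, which proves (5) for $r=n-1$.

We continue by downward induction. Let $r\le n-2$, and let $z$ be the component of $Y$ orthogonal to $L$. Since $\dim(L+\mathbb Rz)\le n-1$, there is a unit vector $u$ orthogonal to $L$ and $z$. Applying (4) to $4\varepsilon u-y$, we obtain $b\in A$ and $\mu\in[1,2]$ such that $y'=y+\mu b$ satisfies

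$$\|y'-4\varepsilon u\|\le2\varepsilon.$$

Let $L'=L+\mathbb Rb=L+\mathbb Ry'$, and let $y''$ be the component of $y'$ orthogonal to $L$. Then $\|y''-4\varepsilon u\|\le2\varepsilon$, so the angle between $y''$ and $u$ is at most $\pi/6$. Since $z\perp u$,

$$\operatorname{dist}(Y,L')=\operatorname{dist}(z,\mathbb Ry'')\ge\|z\|/2.$$

The induction hypothesis, applied to $a_1,\dots,a_r,b$, gives

$$\operatorname{dist}(Y,L')\le\mu+\operatorname{dist}(Y+\mu v(b),L')\le2+6\varepsilon K_{r+1}.$$

Therefore $\|z\|\le4+12\varepsilon K_{r+1}\le K_r$, where the last step uses $96\varepsilon\le4$. □

**LEMMA 3.2.** *Let $v$ be a flex with $\|v\|_\infty\le1$ and $v(a)\perp a$ for all $a\in A$. If $\rho\ge\varepsilon$, $a,a'\in A$ and $\|a-a'\|\le\rho$, then*

$$\|v(a)-v(a')\|\le60\sqrt{K_2\rho}.$$

*Proof.* Put $\theta=\sqrt{K_2\rho}$ and $\eta=\theta/K_2$, so that $\rho=\theta\eta$. We may assume that $\theta\le1/8$, since otherwise the assertion is trivial. Then $\eta\le1$ and $\rho\le\theta$.

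Let $\xi$ be a unit vector orthogonal to $a$, and choose a unit vector $u$ orthogonal to $a$ and $\xi$. By (4) there are $b\in A$ and $\mu\in[1,2]$ with $\|\mu b-(\eta u-a)\|\le2\varepsilon$. For either choice of $\tilde a\in\{a,a'\}$, put

$$y=\tilde a+\mu b,\qquad Y=v(\tilde a)+\mu v(b).$$

Then $\|y-\eta u\|\le3\theta\eta$, $\|y\|\le2\eta$ and $\|Y\|\le3$. Let $p=s\tilde a+ty/\eta$ be the orthogonal projection of $Y$ onto $\operatorname{span}\{\tilde a,b\}$. Lemma 3.1 gives $\|Y-p\|\le2K_2\eta=2\theta$. Moreover,

$$\|p-(sa+tu)\|\le\theta|s|+3\theta|t|\le4\theta\sqrt{s^2+t^2}.$$

Since $a,u$ are orthonormal and $4\theta\le1/2$, this implies $\sqrt{s^2+t^2}\le2\|p\|\le6$. Hence $|\langle\xi,p\rangle|\le24\theta$ and $|\langle\xi,Y\rangle|\le26\theta$.

Subtracting the vectors $Y$ for the two choices of $\tilde a$, we get $|\langle\xi,v(a)-v(a')\rangle|\le52\theta$ for every unit vector $\xi\perp a$. Finally,

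$$|\langle a,v(a)-v(a')\rangle|=|\langle a-a',v(a')\rangle|\le\theta.$$

So $\|v(a)-v(a')\|\le53\theta$. □

The next lemma is an infinitesimal form of the fundamental theorem of projective geometry. We include a proof because only continuity is available.

**LEMMA 3.3.** *Let $n\ge3$ and let $w:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that $w(tx)=tw(x)$ for all $t\in\mathbb R$ and $x\in\mathbb R^n$, and that*

$$w(x+y)-w(x)-w(y)\in\operatorname{span}\{x,y\}\quad\forall x,y\in\mathbb R^n. \tag{6}$$

*Then there is a linear map $T$ such that $w(x)-Tx\in\mathbb Rx$ for all $x$.*

*Proof.* Fix a unit vector $e$ and let $X=e^\perp$. By (6), the function $\langle e,w(\cdot)\rangle$ is linear on $X$. After subtracting a linear map from $w$, we may assume that $w(e)=0$ and $w(X)\subset X$. Define $f:X\to X$ by

$$f(x)=w(e+x)-\langle e,w(e+x)\rangle(e+x).$$

For $x,y\in X$, condition (6) applied to $x$ and $e+y$ gives

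$$f(x+y)-f(y)-w(x)\in X\cap\operatorname{span}\{x,e+y\}=\mathbb Rx.$$

Taking $y=0$ shows that $f(x)-w(x)\in\mathbb Rx$. Consequently $f(x+y)-f(x)-f(y)$ lies in $\mathbb Rx$, and by symmetry it lies in $\mathbb Ry$. It therefore vanishes for independent $x,y$. By continuity it vanishes for all $x,y$, since $\dim X\ge2$.

Thus $f$ is additive and continuous, hence linear. Put $T(te+x)=f(x)$ for $t\in\mathbb R$ and $x\in X$. The conclusion holds on $X$ and on $e+X$, and by homogeneity it holds everywhere. □

**LEMMA 3.4.** *Let $n\ge4$. There is $\delta_n>0$ such that, if $A$ is $\varepsilon$-dense and $\varepsilon^{n-3}\tau(A)<\delta_n$, then every flex of $A$ is trivial.*

*Proof.* Suppose not. Then there are $\varepsilon_k$-dense sets $A_k$ with $\varepsilon_k^{n-3}\tau(A_k)\to0$, each having a nontrivial flex. Since $\tau(A_k)\ge1$, we have $\varepsilon_k\to0$. After discarding finitely many terms, $\varepsilon_k\le1/24$ and the constants of Lemma 3.1 satisfy

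$$K_2^{(k)}\le9,\qquad\varepsilon_kK_3^{(k)}\to0. \tag{7}$$

Choose a flex $v_k$ of $A_k$ with $\|v_k\|_\infty=1$ whose distance from the trivial flexes is $1$. Subtracting the trivial flex $a\mapsto\langle a,v_k(a)\rangle a$ does not increase the norm. So we may also assume that $v_k(a)\perp a$ for all $a\in A_k$.

For a unit vector $x$, put $w_k(x)=v_k(a)$, where $a$ is a point of $A_k$ nearest to $x$. Lemma 3.2 gives

$$\|w_k(x)-w_k(x')\|\le180\sqrt{\|x-x'\|+2\varepsilon_k}.$$

Pass to a subsequence that converges on a countable dense subset of the sphere. By this estimate, it converges uniformly on the sphere to a continuous map $w$. Extend $w$ to $\mathbb R^n$ by positive homogeneity. Then $w$ is continuous and $w(x)\perp x$.

We claim that, if $x_1,x_2$ are independent and $x_1+x_2+x_3=0$, then

$$W:=w(x_1)+w(x_2)+w(x_3)\in\operatorname{span}\{x_1,x_2\}. \tag{8}$$

We may assume that $\sum\|x_i\|\le1$. Because $n\ge4$, there is a unit vector $u$ orthogonal to $x_1$, $x_2$ and $W$. Apply (4) in $A_k$ to the three vectors $x_1$, $x_2$ and $x_3+4\varepsilon_ku$. This gives $a_{ik}\in A_k$ and $\lambda_{ik}>0$ with $\lambda_{ik}a_{ik}\to x_i$ and

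$$\sum_{i=1}^3\lambda_{ik}a_{ik}=4\varepsilon_k(u+g_k),\qquad\|g_k\|\le\tfrac12.$$

Let $L_k=\operatorname{span}\{a_{1k},a_{2k},a_{3k}\}$. By Lemma 3.1 and (7),

$$\operatorname{dist}\Big(\sum_{i=1}^3\lambda_{ik}v_k(a_{ik}),\ L_k\Big)\le6\varepsilon_kK_3^{(k)}\to0.$$

The sum on the left tends to $W$. Along a further subsequence, $g_k\to g$. The space $L_k$ is spanned by $\lambda_{1k}a_{1k}$, $\lambda_{2k}a_{2k}$ and $u+g_k$, and these converge to the independent vectors $x_1$, $x_2$ and $u+g$. Hence

$$W=s_1x_1+s_2x_2+s(u+g)$$

for some scalars $s_1,s_2,s$. Taking the inner product with $u$ gives $s(1+\langle u,g\rangle)=0$. So $s=0$, and (8) is proved.

For independent $x,y$, take $x_1=x$ and $x_2=ty$ in (8), and let $t\to0$. We obtain $w(x)+w(-x)\in\operatorname{span}\{x,y\}$. As $y$ is arbitrary, this vector lies in $\mathbb Rx$. It is also orthogonal to $x$, so it is zero. Thus $w(tx)=tw(x)$ for all real $t$. Condition (6) now follows from (8) for independent vectors, and from homogeneity for dependent ones.

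By Lemma 3.3, the restriction of $w$ to $A_k$ is a trivial flex. But $\max_{a\in A_k}\|v_k(a)-w(a)\|\to0$, contrary to the choice of $v_k$. □

It remains to produce flexes from transcendental numbers. A *derivation* of $\mathbb R$ is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(st)=s\,\partial t+t\,\partial s$. We use the following standard fact [8, Ch. VIII, §5]: if $F$ is a subfield of $\mathbb R$ and $t\in\mathbb R$ is transcendental over $F$, then some derivation of $\mathbb R$ vanishes on $F$ and has $\partial t=1$.

Let $\partial$ act on vectors coordinatewise. For every invertible real matrix $M$, the map

$$v(a)=M\,\partial(M^{-1}a) \tag{9}$$

is a flex of $A$. Indeed, if $\sum\lambda_aa=0$, then applying $\partial$ to $\sum\lambda_aM^{-1}a=0$ gives $\sum\lambda_av(a)=-\sum(\partial\lambda_a)a$. Since $\partial\lambda_a=0$ whenever $\lambda_a=0$, condition (3) holds.

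*Proof of Theorem 2.1.* Suppose that $\varepsilon^{n-3}\tau(A)<\delta_n$, with $\delta_n$ as in Lemma 3.4. We show that $A$ is algebraic. Since $\varepsilon^{n-3}<\delta_n$, we may decrease $\delta_n$ so that $A$ must contain $n+1$ vectors of which any $n$ are independent. Choose an invertible $M$ for which these vectors are multiples of

$$Me_1,\ \dots,\ Me_n,\ M(e_1+\dots+e_n).$$

For $a\in A$, let $z_a$ be the multiple of $M^{-1}a$ whose first nonzero coordinate is $1$.

Let $\partial$ be any derivation of $\mathbb R$. By Lemma 3.4 the flex (9) is trivial. Together with the product rule, this gives a linear map $U$ such that

$$\partial z_a-Uz_a\in\mathbb Rz_a\quad\forall a\in A.$$

The vectors $e_1,\dots,e_n$ and $e_1+\dots+e_n$ occur among the $z_a$ and are annihilated by $\partial$. They are therefore eigenvectors of $U$, which forces $U$ to be a multiple of the identity. Hence $\partial z_a\in\mathbb Rz_a$ for every $a$. One coordinate of $z_a$ equals $1$, and $\partial1=0$, so $\partial z_a=0$.

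Every derivation thus annihilates all coordinates of all the $z_a$. These coordinates are consequently algebraic over $\mathbb Q$. □

*Proof of Theorem 2.2.* The hypothesis gives $\varepsilon^{n-2}\le\delta_n$ and $\varepsilon K_2\le8\varepsilon+12^{n-3}\delta_n$. For sufficiently small $\delta_n$ we therefore have

$$\varepsilon\le\rho:=\frac1{4000K_2}<\frac1{24}.$$

Let $A'$ be a maximal subset of $A$ with pairwise distances greater than $\rho$. Every member of $A$ is within distance $\rho$ of $A'$, and comparison of spherical caps gives $|A'|\le C_n\rho^{1-n}$.

Suppose that some coordinate of a member of $A$ is transcendental over $\mathbb Q(A')$. Then there is a derivation for which the flex $v(a)=\partial a$ vanishes on $A'$ but not on all of $A$. Applying $\partial$ to $\langle a,a\rangle=1$ shows that $v(a)\perp a$. Scale $v$ so that $\|v\|_\infty=1$. Lemma 3.2 then gives

$$1=\|v\|_\infty\le60\sqrt{K_2\rho}=\frac{60}{\sqrt{4000}}<1,$$

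a contradiction. So $\mathbb Q(A)$ is algebraic over $\mathbb Q(A')$, and its transcendence degree is at most $n|A'|\le nC_n(4000K_2)^{n-1}$. Since $K_2=8+(12\varepsilon)^{n-3}\tau(A)$, this is the required bound. □
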